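# Pricing Fresh Data for Many Destinations: Exact Optimality and a Sharp Two-Thirds Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Arafa, Huang, and Poor proved that *quantity-based pricing* maximizes the profit from selling fresh data over a finite horizon to one destination with a known age-of-information (AoI) cost. We extend this theorem to any number of destinations, each with a known, strictly increasing AoI cost function scaled by a private sensitivity. Simultaneous requests share one sample. The operational cost is a sum of convex functions of weighted sample and delivery counts, which allows congestion costs and shared budgets. We show that (1) quantity-based pricing remains optimal among all mechanisms if there is one destination, if only deliveries are costly, or if only samples are costly; (2) it always earns at least $2/3$ of the optimal profit, and at least $4/5$ under convex AoI costs, and both constants are best possible; and (3) with known sensitivities, the worst-case fraction tends to $1/(2\ln 2)$ as the socially optimal number of samples grows. Results (1) and (2) hold for every bounded joint prior when quantities may be randomized. For independent priors with finite supports, deterministic prices suffice and truthful reporting is a dominant strategy.

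## I. Introduction

### A. Motivations

One measurement can serve many real-time applications. A traffic platform, for instance, pays once to sample the state of a road and then pays for each delivery to a client. Clients differ in how much they suffer from stale data, as measured by the *age of information* (AoI) [1], and the platform rarely knows by how much.

The main theorem on selling such updates is due to Zhang, Arafa, Huang, and Poor [2, Theorem 1]. Over a finite horizon, a price that depends only on the number of updates extracts the whole surplus, so no other scheme earns more. The theorem assumes a single destination and complete information. The conclusion of [2] leaves open both multi-destination systems with coupling constraints and incomplete information.

With several destinations, timing matters for a new reason. A destination that pays only for quantity spaces its updates equally. One that buys a single update requests it at $T/2$, whereas one that buys two requests them at $T/3$ and $2T/3$. The source then takes three samples where time-dependent prices could have served both with two. This leads to our question.

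**Question 1.** *With many privately informed destinations, how much profit can the source lose by pricing quantity alone?*

### B. Approaches and Challenges

We start from an arbitrary mechanism and replace each of its outcomes by a lottery over equally spaced update policies. There are three difficulties. First, profit is a difference, so value and cost must be scaled by the same factor. Second, equally spaced policies share samples according to the common divisors of their numbers of intervals, which makes the problem arithmetic. Third, the replacement must preserve incentives.

All three are handled by a *divisor cover*: a random integer whose divisors approximate, in expectation, every integer up to a given bound. Our contributions, for the model of Section III, are as follows.

- *Exact Optimality.* Quantity-based pricing is optimal if there is one destination, if only deliveries are costly, or if only samples are costly (Theorem 1). This contains [2, Theorem 1]. For linear operational costs, no other case guarantees optimality (Proposition 3).
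- *Sharp Guarantees.* In general it earns $2/3$ of the optimal profit, and $4/5$ under convex AoI costs. Two destinations suffice to show that neither constant can be raised (Theorem 2).
- *Many Samples.* With known sensitivities, we find the limit of the worst case as the socially optimal number of samples grows (Theorem 3).

**Table I.** Worst-case fraction of the optimal profit earned by quantity-based pricing. Every entry is exact.

| Setting | Increasing AoI costs | Convex AoI costs |
|---|---|---|
| One destination, known cost [2] | $1$ | $1$ |
| Private sensitivities; one destination, or only deliveries costly, or only samples costly | $1$ | $1$ |
| Private sensitivities; general case | $2/3$ | $4/5$ |
| Known sensitivities; limit of many samples | $1/(2\ln2)$ | $1$ |

Section II reviews related work and Section III gives the model. Section IV constructs the pricing scheme, and Section V states its guarantees. Section VI works out the worst-case examples, and Section VII concludes.

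## II. Related Work

The closest works are [2] and its conference version [3]. We take from them the AoI cost model, the notion of surplus extraction, and the equal-spacing property. In [4], Zhang *et al.* designed mechanisms for one destination buying from sources with private costs. In [5], He *et al.* studied sampling and pricing for users who arrive at random. In [6], Kaswan *et al.* studied subscriptions when users can gossip. These works do not compare quantity-based pricing with all mechanisms under shared sampling.

Shared sampling has the cost structure of the joint replenishment problem. Power-of-two policies for that problem and its relatives go back to Roundy [7] and Jackson *et al.* [8]. Teo and Bertsimas [9] analyzed them by randomized rounding, and Segev [10] improved the guarantees. Those results bound the long-run average *cost* under linear holding costs. We borrow randomized doubling from this literature, and the factor $1/(2\ln2)$ is the familiar mean ratio of randomly shifted rounding down to powers of two. Here the objective is *profit*, the AoI costs are general, and the finite horizon forces integer numbers of intervals. Our proof of the constant $2/3$ uses the full divisor structure of those integers.

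On the incentive side, scaling all expected values and payments by one factor is an idea of Lavi and Swamy [11]. Our deterministic prices use Myerson's ironed virtual values [12], and for one destination they are nonlinear prices in the manner of Mussa and Rosen [13]. Given these tools, Theorem 1 is short. The main new content is the divisor covers and the matching examples.

## III. System Model

### A. System Overview

*1) Data Updates.* One source serves destinations $i\in\mathcal N=\{1,\dots,N\}$ during $[0,T]$. Updates are generated at will and arrive instantly. Destination $i$ receives updates at the times in a finite set $\mathcal S_i\subset(0,T)$, and $\mathcal S=(\mathcal S_i)_{i\in\mathcal N}$ is the *update policy*. The numbers of deliveries and samples are
$$K_i=|\mathcal S_i|,\qquad K_0=\Big|\bigcup_{i\in\mathcal N}\mathcal S_i\Big|.$$
The set $\mathcal S_i$ cuts $[0,T]$ into intervals of lengths $x_{i,1},\dots,x_{i,K_i+1}$. The AoI is zero at time $0$ and after each update, and grows at unit rate in between.

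*2) Destinations' AoI Costs.* At age $t$, destination $i$ incurs cost at rate $\theta_if_i(t)$. The function $f_i:[0,T]\to\mathbb R_+$ is known and strictly increasing. The *sensitivity* $\theta_i>0$ is private. The vector $\boldsymbol\theta$ has a known bounded prior, which may be correlated. With $F_i(x)=\int_0^xf_i(t)\,dt$, the updates reduce the destination's aggregate cost by $\theta_iv_i(\mathcal S_i)$, where the *gain* is
$$v_i(\mathcal S_i)=F_i(T)-\sum_{k=1}^{K_i+1}F_i(x_{i,k})\in[0,F_i(T)].$$

*3) Source's Operational Cost.* The source uses finitely many resources $j$ and pays
$$C(\mathcal S)=\sum_jC_j(L_j),\qquad L_j=\sum_{i=0}^Na_{ji}K_i. \tag{1}$$
Here $a_{ji}\ge0$, and each $C_j:\mathbb R_+\to[0,\infty]$ is non-decreasing and convex with $C_j(0)=0$. We assume that $C(\mathcal S)\to\infty$ as $K_0\to\infty$.

An example is the *linear* cost $c_0K_0+\sum_{i\ge1}c_iK_i$. Infinite values express hard budgets, such as a limit on the total airtime of a set of interfering links. The finite-horizon model of [2] is the case $N=1$ with $\theta_1$ known.

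### B. Stackelberg Game

**Game 1 (Source–Destinations Interaction).**

- In Stage I, the source commits to a mechanism.
- In Stage II, the destinations report their sensitivities. The mechanism selects, possibly at random, payments $P_i$ and an update policy. Destination $i$ obtains $\theta_iv_i(\mathcal S_i)-P_i$.

We require truthful reporting to be a Bayesian equilibrium in which every type has non-negative expected payoff. By the revelation principle, this covers every pricing scheme to which the source can commit, including time-dependent ones. Let $\mathrm{OPT}$ be the supremum of the expected profit $\mathbb E[\sum_iP_i-C(\mathcal S)]$.

**Definition 1 (Quantity-Based Pricing).** A mechanism is *quantity-based* if it selects only a payment and a quota of updates for each destination, and the destination chooses when to use its quota. Let $\mathrm{QB}$ be the supremum of the expected profit over such mechanisms.

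Posted quantity-based prices are a special case. An indifferent destination follows the source's preference.

**Definition 2 (Surplus Extraction).** For known $\boldsymbol\theta$, a policy is *socially optimal* if it maximizes the surplus
$$W(\mathcal S)=\sum_i\theta_iv_i(\mathcal S_i)-C(\mathcal S).$$
A scheme is *surplus-extracting* if it induces such a policy and collects $\theta_iv_i(\mathcal S_i)$ from each destination $i$.

The maximum exists: only finitely many counts matter, gains are continuous in the sampling times, and merging or discarding samples cannot raise the cost. For known $\boldsymbol\theta$ we have $\mathrm{OPT}=\max W$. Indeed, no destination pays more than $\theta_iv_i(\mathcal S_i)$ in expectation, and take-it-or-leave-it offers attain this bound.

## IV. Quantity-Based Pricing Scheme

We first determine the destinations' timing. We then round arbitrary policies to policies with that timing, and finally construct the prices.

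### A. Destinations' Update Policies in Stage II

Define the grid $G_n=\{kT/n:1\le k<n\}$, so that $G_d\subseteq G_n$ exactly when $d$ divides $n$. Let
$$V_i(n)=F_i(T)-nF_i(T/n),\qquad g_1(n)=n-1,\qquad g_2(n)=1-1/n.$$

**Lemma 1.** *With a quota of $n-1$ updates, destination $i$ has the unique optimal policy $G_n$, whose gain $V_i(n)$ is strictly increasing in $n$. For $1\le d\le m$ and $m\ge2$,*
$$\frac{V_i(d)}{V_i(m)}\ge\frac{g(d)}{g(m)} \tag{2}$$
*holds with $g=g_1$. It also holds with $g=g_2$ if $f_i$ is convex.*

We prove Lemma 1 in Appendix A. It shows that quantity-based mechanisms induce only *equally spaced* policies $(G_{n_1},\dots,G_{n_N})$.

### B. Divisor Covers

If the source samples on $G_n$, a destination that should have at most $m$ intervals can be served on $G_{D_n(m)}$, where $D_n(m)$ is the largest divisor of $n$ not exceeding $m$. We want one random $n$ that works for all $m$.

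**Definition 3 (Divisor Cover).** Let $g\in\{g_1,g_2\}$ and $0<\gamma\le1$. A *$(g,\gamma)$-cover of order $M$* is a random integer $n\in\{1,\dots,M\}$ such that
$$\mathbb E[n-1]\le\gamma(M-1),\qquad \mathbb E\,g(D_n(m))\ge\gamma g(m)\quad(1\le m\le M).$$

For an integer $r\ge1$, put $\Lambda_r=\operatorname{lcm}(1,\dots,2r)$ and $h_r=\sum_{z=r}^{2r-1}1/z$.

**Lemma 2.** *The following covers exist:*

*(a) a $(g_1,2/3)$-cover of every order;*

*(b) a $(g_2,4/5)$-cover of every order;*

*(c) a $(g_1,1/(2h_r))$-cover and a $(g_2,1-1/(2r))$-cover of every order $M\ge8r\Lambda_r^2$.*

We prove Lemma 2 in Appendix B. Covers give the following rounding result.

**Proposition 1.** *Let $\mathcal S$ be any policy. Suppose that a $(g,\gamma)$-cover of order $K_0+1$ exists, where either $g=g_1$, or $g=g_2$ and every $f_i$ is convex. Then there is a random equally spaced policy $\mathcal S'$ with*
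$$\mathbb E\,v_i(\mathcal S_i')=\gamma v_i(\mathcal S_i)\ \ \text{for all }i,\qquad \mathbb E\,C(\mathcal S')\le\gamma C(\mathcal S). \tag{3}$$

We prove Proposition 1 in Appendix C. The equality in (3) is what preserves incentives.

### C. Source's Pricing Design in Stage I

**Lemma 3.** *If every policy admits a rounding satisfying (3) with the same $\gamma$, then $\mathrm{QB}\ge\gamma\,\mathrm{OPT}$.*

*Proof.* Take any mechanism. Whenever it selects $\mathcal S$ and $(P_i)$, draw $\mathcal S'$, give destination $i$ the quota $|\mathcal S_i'|$, and charge $\gamma P_i$. By Lemma 1, the destination chooses $\mathcal S_i'$. For every true type and every report profile, its expected payoff is $\gamma$ times the original payoff. Truthful reporting and participation are therefore preserved. The expected revenue is multiplied by $\gamma$, and the expected cost by at most $\gamma$. ∎

For independent sensitivities, the lotteries can be removed.

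**Proposition 2.** *Suppose that the $\theta_i$ are independent with finite supports. Then $\mathrm{QB}$ is attained by a deterministic mechanism in which truthful reporting is dominant and never gives a negative payoff. In effect, each destination faces a list of non-negative, possibly infinite, prices for its successive updates, and the list depends only on the other destinations' reports.*

*If $\boldsymbol\theta$ is known, the lists are posted in advance, each destination pays $\theta_iv_i(\mathcal S_i)$, and $\mathrm{QB}$ is the largest surplus of an equally spaced policy.*

We prove Proposition 2 in Appendix D. In particular, the guarantees below need no randomization under these priors.

## V. Profit Guarantees

### A. Exact Optimality

**Theorem 1 (Exact Optimality).** *Suppose that one of the following holds:*

*(i) $N=1$;*

*(ii) only deliveries are costly, i.e., $a_{j0}=0$ for all $j$;*

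*(iii) only samples are costly, i.e., $a_{ji}=0$ for all $j$ and all $i\ge1$.*

*Then $\mathrm{QB}=\mathrm{OPT}$ for every bounded prior. If $\boldsymbol\theta$ is known, posted quantity-based prices are surplus-extracting.*

*Proof.* Fix $\mathcal S$. Put $m_i=K_i+1$ in cases (i) and (ii), and $m_i=K_0+1$ in case (iii). By Lemma 1, $v_i(\mathcal S_i)\le V_i(m_i)$. Let $\mathcal S_i'=G_{m_i}$ with probability $v_i(\mathcal S_i)/V_i(m_i)$, and $\mathcal S_i'=\emptyset$ otherwise, reading $0/0$ as $0$. No count that enters the cost increases, so (3) holds with $\gamma=1$. Apply Lemma 3 and Proposition 2. ∎

Case (i) with known $\theta_1$ is [2, Theorem 1]. For linear costs the list is complete, as we prove in Appendix E.

**Proposition 3.** *Let the cost be linear with $N\ge2$, $c_0>0$, and $c_i>0$ for some $i\ge1$. Then there are AoI costs with known sensitivities for which $\mathrm{QB}<\mathrm{OPT}$.*

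### B. The General Case

**Theorem 2 (Sharp Guarantee).** *For every $N$, every cost of the form (1), all strictly increasing $f_i$, and every bounded prior,*
$$\mathrm{QB}\ge\tfrac23\,\mathrm{OPT}.$$
*If every $f_i$ is convex, then $\mathrm{QB}\ge\frac45\,\mathrm{OPT}$. Neither constant can be increased, even for $N=2$ and known sensitivities. The constant $2/3$ is also best possible among linear operational costs.*

*Proof.* The bounds follow from Lemma 2(a) and (b), Proposition 1, and Lemma 3. Examples 1 and 2 in Section VI give sharpness. ∎

Thus two destinations already exhibit the worst loss. More destinations, shared budgets, and private sensitivities do not increase it.

### C. Markets with Many Samples

Consider markets with known sensitivities and $\mathrm{OPT}>0$ in which some socially optimal policy takes at least $K$ samples. Let $\rho(K)$ be the infimum of $\mathrm{QB}/\mathrm{OPT}$ over these markets, with $N$ unrestricted. Let $\rho_{\rm cvx}(K)$ be the same infimum over those with convex AoI costs.

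**Theorem 3 (Many Samples).** *For every $K$, $\rho(K)\le1/(2\ln2)$. If $K\ge8r\Lambda_r^2$, then*
$$\rho(K)\ge\frac1{2\ln2+1/r},\qquad \rho_{\rm cvx}(K)\ge1-\frac1{2r}.$$
*Hence $\rho(K)\to1/(2\ln2)\approx0.7213$ and $\rho_{\rm cvx}(K)\to1$ as $K\to\infty$.*

We prove Theorem 3 in Appendix F. The guarantees also transfer to subscription-based pricing, which charges a fixed fee and a constant price per update.

**Corollary 1.** *With known sensitivities, the best personalized subscription-based pricing earns exactly $\mathrm{QB}$.*

*Proof.* Such pricing is quantity-based, so it earns at most $\mathrm{QB}$. To induce $G_n$ with $n\ge2$, charge $p=\theta_i[V_i(n)-V_i(n-1)]$ per update and the fee $\theta_iV_i(n)-(n-1)p$. Since $V_i$ is concave (Appendix A), the fee is non-negative and buying $n-1$ updates is optimal. The payment is $\theta_iV_i(n)$. A prohibitive fee induces $n=1$. Now use Proposition 2. ∎

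### D. Multicast Networks

In a multicast network, a link carries an update once for all destinations behind it. To model this, let each load $L_j$ be any non-negative combination of the counts $K_A=|\bigcup_{i\in A}\mathcal S_i|$, where $A\subseteq\mathcal N$.

**Proposition 4.** *In this model, $\mathrm{QB}\ge\frac35\,\mathrm{OPT}$ for every bounded prior. If every $f_i$ is convex, then $\mathrm{QB}\ge\frac45\,\mathrm{OPT}$.*

We prove Proposition 4 in Appendix G. Example 2 shows that $4/5$ is sharp here too. We do not claim that $3/5$ is sharp.

## VI. Numerical Examples

We now evaluate the two worst-case markets by hand. Here and in Appendices E and F, we take $T=1$ and $\theta_i=1$, and use the *step cost*
$$f(t)=\beta\,\mathbf 1\{t>\tau\}+\epsilon t.$$
Since $\int_0^x\mathbf 1\{t>\tau\}\,dt=x-\min(x,\tau)$, its gain is
$$v=\beta\Big[\sum_k\min(x_k,\tau)-\tau\Big]+e,\qquad 0\le e\le\epsilon/2. \tag{4}$$
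For $K$ equally spaced updates, the first term equals $\beta\min\{K\tau,1-\tau\}$. The term $\epsilon t$ only makes $f$ strictly increasing. We omit $e$ from the calculations, which changes each surplus by at most $N\epsilon/2$.

**Example 1 (Fraction $2/3$).** Let $C=K_0+3K_1+3K_2$. Take step costs with $(\beta_1,\tau_1)=(10,2/5)$ and $(\beta_2,\tau_2)=(50/3,3/10)$. Under equal spacing, the gains net of delivery cost are:

| $K$ | $0$ | $1$ | $2$ | $K\ge3$ |
|---|---|---|---|---|
| $u_1(K)$ | $0$ | $1$ | $0$ | $6-3K$ |
| $u_2(K)$ | $0$ | $2$ | $4$ | $35/3-3K$ |

The surplus is $u_1(K_1)+u_2(K_2)-K_0$, and $K_0\ge K_2$. There are three cases.

- If $K_1\ne1$, the surplus is at most $0+2$.
- If $K_2\ne2$, it is at most $1+1$.
- If $(K_1,K_2)=(1,2)$, then $K_0=3$ and it equals $1+4-3$.

Hence $\mathrm{QB}\le2+\epsilon$. The policy $\mathcal S_1=\{0.4\}$, $\mathcal S_2=\{0.4,0.7\}$ has gains $4$ and $10$ and cost $11$, so $\mathrm{OPT}\ge3$.

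**Example 2 (Fraction $4/5$).** Let $f_1(t)=18\max\{t-2/3,0\}+\epsilon t$ and $f_2(t)=12t$, both convex. The only costs are the hard budgets $K_0\le2$ and $K_1\le1$.

Destination 1 obtains its largest gain, $1$, from any update in $[1/3,2/3]$. Destination 2 has $V_2(2)=3$ and $V_2(3)=4$. Under equal spacing, $K_1=1$ forces $K_2\le1$, so $\mathrm{QB}\le4+\epsilon$. The policy $\mathcal S_1=\{1/3\}$, $\mathcal S_2=\{1/3,2/3\}$ gives $\mathrm{OPT}\ge5$.

Letting $\epsilon\to0$ in both examples completes the proof of Theorem 2.

## VII. Conclusions

We extended the optimality theorem for quantity-based pricing to many destinations with private sensitivities. In our model, a loss arises only when several destinations face both a shared sampling cost and delivery costs or budgets. Even then it is at most one third of the optimal profit, or one fifth under convex AoI costs.

Our results assume a finite horizon and known shapes $f_i$, and they express interference through costs and budgets on counts. They do not cover private shapes, discounting, or constraints that forbid simultaneous transmissions. The exact constant for multicast networks, which lies in $[3/5,2/3]$, remains open.

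## Appendix

### A. Proof of Lemma 1

Since $F_i$ is strictly convex, equal spacing uniquely minimizes the sum of $F_i$ over a given number of intervals. Put $A_i(x)=F_i(x)/x=\int_0^1f_i(ux)\,du$, which is strictly increasing. Then
$$V_i(n)=T\,[A_i(T)-A_i(T/n)]$$
is strictly increasing, so the whole quota is used.

The function $nF_i(T/n)$ is a perspective of $F_i$ and is therefore convex in $n$. Thus $V_i$ is concave in $g_1(n)$. If $f_i$ is convex, so is $A_i$, and $T/n=T(1-g_2(n))$ shows that $V_i$ is concave in $g_2(n)$. Since $V_i(1)=g(1)=0$, concavity gives (2). ∎

### B. Proof of Lemma 2

For $M=1$ take $n=1$. For $M=2$ take $n=2$ with probability $\gamma$ and $n=1$ otherwise. Assume from now on that $M\ge3$.

We build covers by doubling a random integer $s$, called the *seed*. Let $s[m]$ be the largest integer at most $m$ that either divides $s$ or has the form $2^ks$ with $k\ge0$. Write $s_{\min}$ and $s_{\max}$ for the extreme values of $s$.

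**Lemma 4.** *Suppose that $s_{\max}\le\min\{M,2s_{\min}\}$, that $\mathbb E\,g(s)\le\gamma g(M)$, and that*
$$\mathbb E\,g(s[m])\ge\gamma g(m)\qquad(1\le m\le M). \tag{5}$$
*Then a $(g,\gamma)$-cover of order $M$ exists.*

*Proof.* Let $U$ be uniform on $[0,1)$ and independent of $s$. For real $b\in[0,M]$, obtain $n_b$ by doubling $s$ as long as the result is at most $b+U$. Then $n_0=s$ and $n_M=s[M]$, and $\mathbb E\,g(n_b)$ is continuous in $b$. Choose $b$ with $\mathbb E\,g(n_b)=\gamma g(M)$, and put $n=n_b\le M$.

Concavity gives $(n-1)/(M-1)\le g(n)/g(M)$, so $\mathbb E[n-1]\le\gamma(M-1)$. Now fix $m\le M$.

- If $m\le b$, every number $2^ks\le m$ divides $n$, as does $s$. Thus $D_n(m)\ge s[m]$, and (5) applies.
- If $m<s_{\max}$, then $2s>m$, so $s[m]$ divides $s$ and hence $n$. Again (5) applies.
- Otherwise $b+U<m+1$ and $s\le m$, so $n\le m$. Then $\mathbb E\,g(D_n(m))=\gamma g(M)\ge\gamma g(m)$. ∎

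*Part (a).* For $g=g_1$ and $\gamma=2/3$, the two expectation conditions of Lemma 4 read
$$36\,\mathbb E s\le24M+12,\qquad 36\,\mathbb E s[m]\ge24m+12.$$
We use the five seeds below, where $x\!:\!w$ means $\Pr(s=x)=w/36$.

| Seed | Orders $M$ | Distribution | $36\,\mathbb Es$ |
|---|---|---|---|
| I | 3–6 | 2:24, 3:12 | 84 |
| II | 7–10 | 3:2, 4:12, 5:6, 6:16 | 180 |
| III | 11–14 | 6:15, 8:12, 10:9 | 276 |
| IV | 15–22 | 8:8, 9:4, 10:8, 12:16 | 372 |
| V | $\ge23$ | 10:2, 12:8, 14:7, 16:6, 18:5, 20:8 | 560 |

Each seed satisfies the support condition and the first inequality at the smallest order in its range, and hence throughout the range. The second inequality is an equality for $m=1$. The next table lists $36\,\mathbb Es[m]$ for $m\ge2$.

| $m$ | $24m+12$ | I | II | III | IV | V |
|---|---|---|---|---|---|---|
| 2 | 60 | 60 | 64 | 72 | 68 | 72 |
| 3 | 84 | 84 | 84 | 87 | 92 | 85 |
| 4 | 108 | 132 | 108 | 111 | 124 | 121 |
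| 5 | 132 | 132 | 132 | 138 | 148 | 135 |
| 6 | 156 | 168 | 186 | 183 | 180 | 166 |
| 7 | 180 | | 186 | 183 | 180 | 201 |
| 8 | 204 | | 234 | 231 | 212 | 225 |
| 9 | 228 | | 234 | 231 | 236 | 240 |
| 10 | 252 | | 264 | 276 | 276 | 290 |
| 11 | 276 | | | 276 | 276 | 290 |
| 12, 13 | 300, 324 | | | 366 | 372 | 338 |
| 14 | 348 | | | 366 | 372 | 387 |
| 15 | 372 | | | | 372 | 387 |
| 16, 17 | 396, 420 | | | | 436 | 435 |
| 18, 19 | 444, 468 | | | | 472 | 480 |
| 20–22 | at most 540 | | | | 552 | 580 |

This settles seeds I–IV. For seed V, the table gives the stronger bound
$$36\,\mathbb Es[m]\ge24(m+1)\qquad(10\le m\le19).$$
Every value of this seed is even and at most $20$. Hence, for $m\ge20$, the number $s[\lfloor m/2\rfloor]$ has the form $2^ks$ with $k\ge-1$, and so $s[m]\ge2s[\lfloor m/2\rfloor]$. Since $2(\lfloor m/2\rfloor+1)\ge m+1$, induction extends the stronger bound to all $m\ge10$. Lemma 4 now proves (a).

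*Part (b).* Let $s=2$ with probability $4/5$ and $s=3$ otherwise. Then
$$\mathbb E\,g_2(s)=\tfrac8{15}=\tfrac45g_2(3)\le\tfrac45g_2(M).$$
Condition (5) holds with equality for $m\le3$. For $4\le m\le7$, its left side is at least $11/15>\frac45\cdot\frac67$. For $m\ge8$, it is at least $13/15>4/5$. Apply Lemma 4.

*Part (c).* Write $\Lambda=\Lambda_r$. For $g_2$, take the constant $n=\Lambda$. Then $D_n(m)=m$ for $m\le2r$, and $g_2(D_n(m))\ge1-1/(2r)$ otherwise. Also $n-1\le(M-1)/2$. This is the required cover.

For $g_1$, put $\gamma=1/(2h_r)$, which lies in $[1/2,1]$. Choose $p$ with $\Lambda\le2^p<2\Lambda$. Let
$$s=2^p\Lambda z,\qquad \Pr(z=y)=\frac1{yh_r}\quad(r\le y<2r).$$
Then $s_{\max}\le2s_{\min}$ and $s<4r\Lambda^2\le M/2$, so it remains to verify (5).

If $m<2r$, then $s[m]=m$. Otherwise put $\lambda=1$ if $m<2r\Lambda$, and $\lambda=\Lambda$ if $m\ge2r\Lambda$. Choose integers $k\ge1$ and $u\in[r,2r)$ with
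$$2^k\lambda u\le m<2^k\lambda(u+1).$$
Let $Y=2^k\lambda z$ if $z\le u$, and $Y=2^{k-1}\lambda z$ if $z>u$. In both cases $Y\le m$.

When $\lambda=1$, we have $2^k<2\Lambda\le2^{p+1}$, so $k\le p$ and $Y$ divides $s$. When $\lambda=\Lambda$, the ratio $Y/s$ is an integer power of two, so $Y$ divides $s$ or is obtained from $s$ by doubling. Thus $s[m]\ge Y$, and
$$\mathbb EY=\frac{2^k\lambda}{h_r}\Big[(u-r+1)+\frac{2r-1-u}2\Big]=\gamma\,2^k\lambda(u+1)\ge\gamma(m+1).$$
Since $\gamma\ge1/2$, this is at least $1+\gamma(m-1)$, which is (5). ∎

### C. Proof of Proposition 1

Draw $n$ from the cover. Put $m_i=K_i+1\le K_0+1$ and $d_i=D_n(m_i)$. If $K_i=0$, let $\mathcal S_i'=\emptyset$. Otherwise Lemma 1 and Definition 3 give
$$\mathbb E\,V_i(d_i)\ge\gamma V_i(m_i)\ge\gamma v_i(\mathcal S_i).$$
Using an independent coin, let $\mathcal S_i'=G_{d_i}$ with probability $\alpha_i=\gamma v_i(\mathcal S_i)/\mathbb EV_i(d_i)$, and $\mathcal S_i'=\emptyset$ otherwise. This gives the equality in (3).

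We have $K_i'\le K_i$, and (2) with $g=g_1$ yields
$$\frac{\mathbb EK_i'}{K_i}=\alpha_i\,\mathbb E\,\frac{d_i-1}{m_i-1}\le\alpha_i\frac{\mathbb EV_i(d_i)}{V_i(m_i)}\le\gamma.$$
Every $\mathcal S_i'$ is contained in $G_n$. Hence $K_0'\le n-1\le K_0$ and $\mathbb EK_0'\le\gamma K_0$.

Each load therefore satisfies $L_j'\le L_j$ and $\mathbb EL_j'\le\gamma L_j$. The cost bound is trivial for a resource with $L_j=0$ or $C_j(L_j)=\infty$. For any other resource, convexity and $C_j(0)=0$ give
$$C_j(L_j')\le\frac{L_j'}{L_j}\,C_j(L_j).$$
Taking expectations and summing over $j$ proves (3). ∎

### D. Proof of Proposition 2

Fix a destination and drop its index. Let its types be $\theta^1<\dots<\theta^H$, with probabilities $q_l>0$. Put $Q_l=\sum_{k\ge l}q_k$ and $Q_{H+1}=0$. Let $R$ be the least concave majorant on $[0,1]$ of the points $(0,0)$ and $(Q_l,\theta^lQ_l)$. Define
$$\phi^l=\frac{R(Q_l)-R(Q_{l+1})}{q_l}.$$
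These *ironed virtual values* are non-decreasing in $l$. If $R(Q_l)>\theta^lQ_l$, then $l\ge2$ and $\phi^l=\phi^{l-1}$.

*Upper bound.* In any mechanism, let $y_l$ and $\pi_l$ be the expected gain and payment after report $l$, with $y_0=\pi_0=0$. By independence, they do not depend on the true type. Participation of the lowest type and the incentive constraints between adjacent types give $y_l\ge y_{l-1}$ and $\pi_l-\pi_{l-1}\le\theta^l(y_l-y_{l-1})$. Hence
$$\sum_lq_l\pi_l\le\sum_l\theta^lQ_l(y_l-y_{l-1})\le\sum_lR(Q_l)(y_l-y_{l-1})=\sum_lq_l\phi^ly_l. \tag{6}$$
Summing over destinations and using Lemma 1, we obtain
$$\mathrm{QB}\le\mathbb E\max_{n_1,\dots,n_N}\Big[\sum_i\phi_i(\theta_i)V_i(n_i)-C(G_{n_1},\dots,G_{n_N})\Big]. \tag{7}$$
The maximum exists because the cost tends to infinity.

*Attainment.* Select a maximizer in (7), breaking ties by a fixed enumeration, and assign the quotas $n_i-1$. Fix the other reports, and now let $y_l$ be the gain assigned after report $l$.

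Adding the optimality inequalities for two reports shows that $y_l\ge y_k$ whenever $\phi^l>\phi^k$. Equal virtual values give the same outcome. Thus $y_l$ is non-decreasing. Charge
$$\pi_l=\sum_{k\le l}\theta^k(y_k-y_{k-1}).$$
Type $l$ reporting $l'$ obtains $\sum_{k\le l'}(\theta^l-\theta^k)(y_k-y_{k-1})$. This is maximal and non-negative at $l'=l$. Both inequalities in (6) are now equalities, so (7) is attained.

Since $V_i$ is strictly increasing, $\pi_l$ is a non-decreasing function of the quota. For $K\ge1$ updates, charge the least $\pi_l$ whose quota is at least $K$, or infinity if there is none. Charge nothing for no update. The increments of this charge form the price list. For known $\boldsymbol\theta$, we have $\phi_i=\theta_i$, and the payment is $\theta_iV_i(n_i)$. ∎

### E. Proof of Proposition 3

Relabel so that $c_1>0$, and put $\eta=\min\{c_0,c_1\}/3$. Use step costs with
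$$\beta_1=3(c_1+\eta),\quad \tau_1=\frac13+\frac{2\eta}{\beta_1}\le\frac12,\qquad \beta_2=3(c_2+2c_0),\quad\tau_2=\frac13,$$
and $\beta_i=0$ for $i\ge3$.

Under equal spacing, destination 1 contributes $3\eta$ net of delivery cost if $K_1=1$, and at most $0$ otherwise. Destination 2 contributes
$$(c_2+2c_0)\min\{K_2,2\}-c_2K_2-c_0K_0$$
net of its delivery cost and the entire sampling cost. This equals $2c_0$ if $K_0=K_2=2$, and is at most $c_0$ otherwise. In the first case $K_1\ne1$, because $G_2\not\subseteq G_3$. Hence every equally spaced policy has surplus at most $\max\{2c_0,c_0+3\eta\}=2c_0$.

By (4), the policy $\mathcal S_1=\{1/3\}$, $\mathcal S_2=\{1/3,2/3\}$ has surplus $2c_0+\eta$. Take $N\epsilon/2<\eta$. ∎

### F. Proof of Theorem 3

*Lower bounds.* Apply Lemma 2(c) and Proposition 1 to a socially optimal policy with at least $K$ samples. By (3), some equally spaced policy has surplus at least $\gamma\,\mathrm{OPT}$. Proposition 2 and the estimate $h_r\le\ln2+1/(2r)$ give both bounds.

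*Upper bound.* Fix $B\ge2$ and put $h=\lceil B/2\rceil$. Index the destinations by $k=h,\dots,B$, and let
$$w_k=\frac2{k(k+1)}\quad(k<B),\qquad w_B=2.$$
Destination $k$ has a step cost with $\tau=1/(B+1)$ and $\beta=(B+1)w_k$. The operational cost is $2K_0$, together with the hard budgets $K_k\le k$. By (4), the gain of destination $k$ is at most $w_kK_k$, with equality if $\mathcal S_k\subseteq G_{B+1}$. Thus
$$W(\mathcal S)\le\sum_{k<B}w_kK_k-2(K_0-K_B). \tag{8}$$

Giving each destination $k$ any $k$ points of $G_{B+1}$ yields the surplus
$$W_B=\sum_{k=h}^{B-1}\frac2{k+1}\le2\ln2,$$
and $W_B\to2\ln2$ as $B\to\infty$. By (8), a policy with $K_0\le B-2$ has surplus at most $W_B-w_{B-1}$. For small $\epsilon$, every socially optimal policy therefore takes at least $B-1$ samples.

Now consider a feasible equally spaced policy, and put $\ell=K_B$. If $K_0>\ell$, the right side of (8) is negative. Otherwise every grid lies in $G_{\ell+1}$, so every $K_k+1$ divides $\ell+1$. Then $K_k\le\ell$ for all $k$. For $k<\ell$, the budget makes $K_k+1$ a proper divisor, so $K_k\le\ell/2$.

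If $\ell\ge h$, telescoping the weights gives
$$W\le\ell\Big(\frac2\ell-\frac2B\Big)+\frac\ell2\Big(\frac2h-\frac2\ell\Big)=1+\ell\Big(\frac1h-\frac2B\Big)\le1.$$
If $\ell<h$, then $W\le h(2/h-2/B)\le1$. Hence $\mathrm{QB}/\mathrm{OPT}\le(1+N\epsilon/2)/W_B$. Let $\epsilon\to0$ and then $B\to\infty$. ∎

### G. Proof of Proposition 4

Take $(g,\gamma)=(g_1,3/5)$ in general and $(g_2,4/5)$ in the convex case. Let $s=2$ with probability $\gamma$ and $s=3$ otherwise.

Condition (5) holds for every $m$. For $g_2$, this was shown in Appendix B. For $g_1$, it is an equality for $m\le2$. The values $\mathbb Es[m]=12/5,\,18/5,\,18/5$ at $m=3,4,5$ are at least $\frac35(m+1)$. Since $s[m]\ge2s[\lfloor m/2\rfloor]$ for $m\ge6$, this bound holds for all $m\ge3$, and it implies (5).

Let $U$ be uniform on $[0,1)$ and independent of $s$. Put $\nu_b=s[\lfloor b+U\rfloor]$ for real $b\ge1$. For each outcome these numbers lie in the chain $1,s,2s,4s,\dots$, so $\nu_b$ divides $\nu_{b'}$ whenever $b\le b'$.

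By continuity and (5), there is a least $b(m)\in[1,m]$ with $\mathbb E\,g(\nu_{b(m)})=\gamma g(m)$. It is non-decreasing in $m$. We have $\nu_{b(m)}\le m$, and concavity gives $\mathbb E[\nu_{b(m)}-1]\le\gamma(m-1)$.

Repeat Appendix C with $d_i=\nu_{b(m_i)}$. For a non-empty set $A$, put $m=\max_{i\in A}m_i\le K_A+1$. All the rounded policies in $A$ lie in the grid with $\nu_{b(m)}$ intervals. Hence $K_A'\le K_A$ and $\mathbb EK_A'\le\gamma K_A$. The cost argument of Appendix C gives (3), and Lemma 3 completes the proof. ∎
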